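# Inexact η-Proximal Point Algorithm for Quasiconvex Minimization in ℝⁿ: Finite Length, and a Dimension Threshold without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** First, it is shown that successive approximate projections, with any fixed approximation factor, onto nested closed convex subsets of ℝⁿ with a common point have finite total length. This is then applied to the η-proximal point algorithm, exact or with a fixed relative error σ < t/τ, where the kernel η is t-strongly monotone and τ-Lipschitz. For a lower semicontinuous quasiconvex function on ℝⁿ that has a minimizer, and proximal parameters with infinite sum, the iterates have finite length and converge to a minimizer, whatever the ratio τ/t. The same estimate removes the Kurdyka–Łojasiewicz hypothesis from the Attouch–Bolte–Svaiter convergence theorem for convex functions on ℝⁿ that have a minimizer. Without quasiconvexity, the threshold on τ/t for convergence of all exact sequences in dimension n ≥ 3 is 1 + exp(−Θ(n)). In an infinite-dimensional Hilbert space, convergence can fail for a convex quadratic function with τ/t arbitrarily close to 1.

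**Keywords:** proximal point algorithm, η-subdifferential, finite length, nested convex sets, descent methods.

## 1 Introduction

Let $X$ be a real Hilbert space, and let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous, with at least one minimizer. Suppose that a kernel $\eta:X\times X\to X$ satisfies

$$\langle \eta(x,y),x-y\rangle\ge t\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\| \tag{1}$$

with $0<t\le\tau$. Replacing $y-x$ by $\eta(y,x)$ in the subgradient inequality defines the η-subdifferential $\partial_\eta f$. We study the iteration

$$x^k-x^{k+1}\in\rho_k\,\partial_\eta f(x^{k+1}),\qquad \rho_k>0, \tag{2}$$

and its inexact form.

For $\eta(x,y)=x-y$ and convex $f$, this is the proximal point algorithm treated by Rockafellar [10]. Verma [14] extended Rockafellar's theorem to η-maximal monotone mappings $M$ and applied it to minimization. His proof requires an additional inequality for the resolvent $J=(I+\rho M)^{-1}$, namely

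$$\langle u-v,Ju-Jv\rangle\ge\gamma\langle u-v,\eta(Ju,Jv)\rangle,\qquad \gamma t>1 .$$

By [14, Lemma 3.2], the right side is at least $\gamma t\|Ju-Jv\|^2$. Hence this hypothesis makes $M$ strongly monotone in the ordinary sense, and the question whether (1) alone gives convergence of (2) remains.

The two usual tools do not settle it. The distance from $x^k$ to a minimizer may increase, so Fejér monotonicity is unavailable. The arguments of [1, 2] need a Kurdyka–Łojasiewicz inequality, which can fail for smooth convex functions in the plane [4]. The same difficulty arises for variable metric methods, whose convex theory usually restricts the variation of the metrics [6]. It also arises for resolvents with a non-gradient kernel, for which Bauschke, Wang and Yao asked for a convergence theory [3, Remark 9.9].

In this paper, we first prove that approximate projections onto nested convex sets in $\mathbb R^n$ with a common point have finite total length, however large the fixed approximation factor (Theorem 3.1). Second, we deduce finite length of (2) in $\mathbb R^n$ for every kernel and every quasiconvex $f$, with convergence to a minimizer when $\sum\rho_k=\infty$ (Theorem 4.1). We also obtain finite length under the descent conditions of [1, 2] for every convex $f$ on $\mathbb R^n$ that has a minimizer (Theorem 4.2). Finally, we show that without quasiconvexity the admissible excess $\tau/t-1$ is positive but exponentially small in $n$ (Corollary 5.1), and that finite dimension cannot be dropped (Theorem 5.2).

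The closest earlier results concern self-contracted curves. Manselli and Pucci [9] and Daniilidis, David, Durand-Cartagena and Lemenant [7] bounded their length by means of the mean width. The latter paper covers the classical exact proximal algorithm. Stepanov and Teplitskaya [13] treated arbitrary fixed norms. Approximate projections need not be self-contracted, so we combine a penalized mean width with an induction on the dimension spanned by the normals.

Daniilidis, Deville and Durand-Cartagena [8] introduced the λ-cone property, of which (9) below is a discrete form. They built a bounded nonrectifiable example in $\mathbb R^3$ with $\lambda=1/\sqrt5$ from nested helices, and Theorem 5.1 adapts their arrangement. For $\lambda=0$, exponential upper and lower length bounds have, to our recollection, been announced in unpublished work of Angel, Bubeck, Merchán and Nazarov. No novelty is claimed for that case.

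## 2 η-Subdifferential Framework

This section fixes the terminology and records what a single step of the algorithm achieves. A *kernel* is any mapping satisfying (1). No continuity or symmetry is assumed.

**Definition 2.1.** If $f(x)<\infty$, then

$$\partial_\eta f(x)=\{v\in X: f(y)-f(x)\ge\langle v,\eta(y,x)\rangle\ \ \forall y\in X\}.$$

Otherwise $\partial_\eta f(x)=\emptyset$.

**Definition 2.2.** A mapping $M:X\to2^X$ is *η-maximal monotone* if

(i) $\langle u-v,\eta(x,y)\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$;

(ii) $I+\rho M$ is onto for every $\rho>0$.

**Definition 2.3.** Let $0\le\sigma<t/\tau$. A sequence $\{x^k\}_{k\ge0}$ is an *η-proximal sequence with tolerance* $\sigma$ if there are $\rho_k>0$ and $v^k\in\partial_\eta f(x^{k+1})$ such that

$$\|\rho_kv^k-(x^k-x^{k+1})\|\le\sigma\|x^k-x^{k+1}\| . \tag{3}$$

It is *exact* if $\sigma=0$.

Criterion (3) is a relative one with a constant tolerance, as in [12]. We do not treat the summable absolute errors of [10, 14].

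**Lemma 2.1.** Let $\{x^k\}$ be an η-proximal sequence with tolerance $\sigma$. Put $s_k=\|x^k-x^{k+1}\|$ and

$$\alpha=\arccos\sigma-\arccos(t/\tau)\in(0,\pi/2].$$

Then:

(i) $\rho_k\big(f(x^k)-f(x^{k+1})\big)\ge\langle\rho_kv^k,\eta(x^k,x^{k+1})\rangle\ge(t-\sigma\tau)s_k^2$.

(ii) If $f(y)\le f(x^{k+1})$, then

$$\|x^k-y\|\ge s_k\sin\alpha,\qquad \langle x^k-x^{k+1},y-x^{k+1}\rangle\le s_k\|y-x^{k+1}\|\cos\alpha .$$

*Proof.* Part (i) follows from Definition 2.1, (1) and (3).

For (ii), put $q=x^k-x^{k+1}$, $d=y-x^{k+1}$ and $h=\eta(y,x^{k+1})$. We may assume $q,d\ne0$. Since $\langle v^k,h\rangle\le0$, (3) gives $\langle q,h\rangle\le\sigma\|q\|\|h\|$. By (1), $\langle d,h\rangle\ge(t/\tau)\|d\|\|h\|$. The triangle inequality for angles shows that the angle between $q$ and $d$ is at least $\alpha$. Both estimates follow. ∎

## 3 Length Estimates in ℝⁿ

This section is geometric and involves neither $f$ nor $\eta$. The main step is the following proposition.

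**Proposition 3.1.** For $c\in(0,1]$, define $\gamma_m=\gamma_m(c)$ by

$$\gamma_0=\frac c2,\qquad \gamma_m=\frac{\gamma_{m-1}}{48}\Big(\frac{\gamma_{m-1}^2}{32m}\Big)^m .$$

Let $x^0,\dots,x^N\in\mathbb R^n$. Suppose that there are unit vectors $u^k$ and positive numbers $s_k\ge\|x^k-x^{k+1}\|$ such that

$$\langle u^k,x^k-x^j\rangle\ge c\,s_k\qquad(0\le k<j\le N). \tag{4}$$

Then

$$\sum_{k<N}s_k\le\gamma_n^{-1}\max_k\|x^k-x^N\| .$$

*Proof.* Put $a_k(y)=\langle u^k,y-x^k\rangle+cs_k$. Then $a_k(x^k)=cs_k$, and $a_k(x^j)\le0$ for $j>k$. For a nonempty interval of indices $I\subseteq\{0,\dots,N-1\}$, set

$$L(I)=\sum_{k\in I}s_k,\qquad D(I)=\max_{i,k\in I}a_i(x^k).$$

The quantity $D(I)$ increases with $I$, and $D(I)\ge cs_k$ for $k\in I$. Call $I$ *$m$-flat* if all $u^k$, $k\in I$, lie within distance $\gamma_m$ of one linear subspace of dimension at most $m$. We prove by induction on $m\le n$ that

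$$I\text{ is }m\text{-flat}\ \Longrightarrow\ \gamma_mL(I)\le D(I). \tag{5}$$

This suffices, because every interval is $n$-flat and

$$a_i(x^k)\le a_i(x^k)-a_i(x^N)\le\|x^k-x^N\| .$$

No nonempty interval is $0$-flat, so (5) holds for $m=0$. Assume it for $m-1$, and write

$$\gamma=\gamma_{m-1},\qquad \mu=\Big(\frac{\gamma^2}{32m}\Big)^m,\qquad \varepsilon=\gamma_m=\frac{\mu\gamma}{48}.$$

Let $I$ be $m$-flat with respect to a subspace $V$ of dimension $m$. Let $P$ be the orthogonal projection onto $V$.

*Step 1: decomposition.* Working from left to right, split $I$ into consecutive intervals $I_1,\dots,I_r,I_*$. Each $I_p$ is the shortest initial part of what remains that is not $(m-1)$-flat. The remainder $I_*$ is empty or $(m-1)$-flat, so

$$L(I_*)\le D(I)/\gamma. \tag{6}$$

Put $\ell_p=L(I_p)$. Deleting the last index of $I_p$ leaves an empty or $(m-1)$-flat interval. Hence

$$\ell_p\le D(I_p)/\gamma+D(I_p)/c\le2D(I_p)/\gamma .$$

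*Step 2: many directions of progress.* Fix $p$. By Step 1, there are $i_0,k\in I_p$ with $a_{i_0}(x^k)\ge\gamma\ell_p/2$.

Since $I_p$ is not $(m-1)$-flat, we can choose $i_1,\dots,i_m\in I_p$ successively so that $u^{i_l}$ is at distance greater than $\gamma$ from the span of $Pu^{i_1},\dots,Pu^{i_{l-1}}$. Then $Pu^{i_l}$ is at distance at least $\gamma-\varepsilon\ge\gamma/2$ from that span. Consequently the parallelepiped

$$W_p=\Big\{Pu^{i_0}+\sum_{l=1}^m\theta_lPu^{i_l}:\ 0\le\theta_l\le\frac{\gamma}{4m}\Big\}$$

has $m$-dimensional volume at least $(\gamma^2/(8m))^m$. It lies in the ball $B=\{w\in V:\|w\|\le2\}$, whose volume is at most $4^m$. Thus $W_p$ fills at least the fraction $\mu$ of $B$.

For $w\in W_p$ with coefficients $\theta_l$, let $A_w=a_{i_0}+\sum_l\theta_la_{i_l}$. The coefficients in this combination are nonnegative and sum to at most $2$. So the gradient of the affine function $A_w$ is within $2\varepsilon$ of $w$. Since $a_{i_l}(x^k)\ge-\ell_p$, we also have $A_w(x^k)\ge\gamma\ell_p/4$. Therefore

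$$A_w(y)\ge\frac{\gamma\ell_p}4+\langle w,y-x^k\rangle-2\varepsilon\|y-x^k\|\qquad\forall y. \tag{7}$$

*Step 3: a penalized support function.* Let $Y=\{x^j:j\in I\}$. Put $z^p=x^{\min I_p}$ for $p\le r$, and $z^{r+1}=x^{1+\max I_r}$. (If $r=0$, then (6) already gives (5).) For $1\le p\le r+1$, define

$$\pi_p(y)=\max\big(\{0\}\cup\{a_i(y):i\in I_1\cup\dots\cup I_{p-1}\}\big),$$

$$h_p(w)=\max_{y\in Y}\big[\langle w,y\rangle-2\pi_p(y)-2\varepsilon\|y-z^p\|\big].$$

Since $\pi_{p+1}\ge\pi_p$ and $\|z^{p+1}-z^p\|\le\ell_p$, every $w\in B$ satisfies

$$h_p(w)-h_{p+1}(w)\ge-2\varepsilon\ell_p .$$

Now let $w\in W_p$, and let $k$ be as in Step 2. Since $\pi_p(x^k)=0$,

$$h_p(w)\ge\langle w,x^k\rangle-2\varepsilon\ell_p .$$

On the other hand, $2\pi_{p+1}\ge A_w$ and $\|y-x^k\|\le\|y-z^{p+1}\|+\ell_p$. Hence (7) gives

$$h_{p+1}(w)\le\langle w,x^k\rangle-\frac{\gamma\ell_p}4+2\varepsilon\ell_p .$$

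So $h_p-h_{p+1}\ge(\gamma/4-4\varepsilon)\ell_p$ on $W_p$. It follows that the average of $h_p-h_{p+1}$ over $B$ is at least $(\mu\gamma/4-4\varepsilon)\ell_p$.

*Step 4: summation.* Put $L'=\sum_p\ell_p$. We have $\pi_1=0$, $\pi_{r+1}\le D(I)$ on $Y$, and $\|z^{r+1}-z^1\|\le L'$. Thus $h_1-h_{r+1}\le2D(I)+2\varepsilon L'$. Summing the averages from Step 3 yields

$$\frac{\mu\gamma}8L'=\Big(\frac{\mu\gamma}4-6\varepsilon\Big)L'\le2D(I).$$

Together with (6), this gives $L(I)\le17D(I)/(\mu\gamma)\le D(I)/\varepsilon$, which is (5). ∎

A rescaling now removes any need to know in advance that the sequence is bounded.

**Theorem 3.1.** For every $n\ge1$ and $c\in(0,1]$, there is a finite constant $C(n,c)$ with the following property. Let $K_1\supseteq K_2\supseteq\cdots$ be closed convex subsets of $\mathbb R^n$. Let $x^0\in\mathbb R^n$, and suppose that

$$x^{k+1}\in K_{k+1},\qquad c\|x^k-x^{k+1}\|\le\operatorname{dist}(x^k,K_{k+1})\qquad(k\ge0). \tag{8}$$

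Then, for every $N$ and every $p\in K_N$,

$$\sum_{k<N}\|x^k-x^{k+1}\|\le C(n,c)\,\|x^0-p\| .$$

*Proof.* Translate so that $p=0$, and discard steps of length zero. Put $s_k=\|x^k-x^{k+1}\|$. Let $u^k$ be the unit vector pointing from the projection of $x^k$ on $K_{k+1}$ towards $x^k$. By (8),

$$\langle u^k,y\rangle\le b_k:=\langle u^k,x^k\rangle-cs_k\qquad\forall y\in K_{k+1}.$$

In particular, $b_k\ge0$. If any step remains, this also shows that $x^0\ne0$.

Put $R_k=\max_{i\le k}\|x^i\|$, $z^k=x^k/R_k$ and $s_k'=2s_k/R_k$. Since $R_{k+1}\le R_k+s_k$,

$$\|z^k-z^{k+1}\|\le\frac{s_k}{R_k}+\|x^{k+1}\|\Big(\frac1{R_k}-\frac1{R_{k+1}}\Big)\le s_k' .$$

For $j>k$,

$$\langle u^k,z^j\rangle\le\frac{b_k}{R_j}\le\frac{b_k}{R_k}=\langle u^k,z^k\rangle-\frac c2s_k' .$$

Thus the points $z^k$ lie in the unit ball and satisfy (4) with weights $s'_k$ and constant $c/2$. Proposition 3.1 gives

$$\sum_k\frac{s_k}{R_k}\le\Lambda:=\frac1{\gamma_n(c/2)} .$$

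From $R_{k+1}\le R_k(1+s_k/R_k)$ we obtain $R_k\le e^\Lambda\|x^0\|$. Hence $\sum_ks_k\le\Lambda e^\Lambda\|x^0\|$. ∎

The constant obtained is very large, and we have not tried to optimize it. The next estimate requires no convex sets, but it needs a small parameter.

**Proposition 3.2.** Let $0\le\lambda\le12^{-2n-2}$ and $x^0,\dots,x^N,p\in\mathbb R^n$. Suppose that

$$\langle x^k-x^{k+1},y-x^{k+1}\rangle\le\lambda\|x^k-x^{k+1}\|\,\|y-x^{k+1}\| \tag{9}$$

whenever $k<N$ and $y\in\{x^{k+1},\dots,x^N,p\}$. Then

$$\sum_{k<N}\|x^k-x^{k+1}\|\le12^{n+1}\|x^0-p\| .$$

*Proof.* Discard steps of length zero. Put $s_k=\|x^k-x^{k+1}\|$, $T_k=\sum_{i<k}s_i$ and $\varepsilon=12^{-n-1}$, so that $\lambda\le\varepsilon^2$. For $y$ as in (9), expansion of the inner product gives

$$\|y-x^{k+1}\|^2\le\|y-x^k\|^2+2\lambda s_k\|y-x^{k+1}\|,\qquad \|y-x^{k+1}\|\le\|y-x^k\|+\lambda s_k . \tag{10}$$

For $k<i\le j$, summing the first inequality with $y=x^j$ yields

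$$2\langle x^i-x^k,x^j-x^k\rangle\ge\|x^j-x^k\|^2-\|x^j-x^i\|^2\ge-2\lambda(T_i-T_k)(T_j-T_k).$$

Let $A_k$ be the convex hull of $0$ and the vectors $(x^j-x^k)/(T_j-T_k)$, $j>k$. Then $\langle v,v'\rangle\ge-\lambda$ for all $v,v'\in A_k$. With $B$ the closed unit ball, define the compact convex set

$$W_k=\{w\in B:\langle w,v\rangle\le\varepsilon\ \ \forall v\in A_k\}.$$

We claim that $B\subseteq W_k-W_k$. Given $g\in B$, let $q$ be its projection on $\varepsilon^{-1}A_k$. Since $0\in A_k$, both $q$ and $g-q$ lie in $B$. For $v\in A_k$,

$$\langle g-q,v\rangle\le\varepsilon\langle g-q,q\rangle\le\varepsilon,\qquad \langle-q,v\rangle\le\lambda/\varepsilon\le\varepsilon .$$

So $g-q$ and $-q$ belong to $W_k$, which proves the claim.

The Rogers–Shephard inequality [11] states that $\operatorname{vol}(W-W)\le\binom{2n}n\operatorname{vol}W$ for every convex body $W\subset\mathbb R^n$. Hence $\operatorname{vol}W_k\ge4^{-n}\operatorname{vol}B$.

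Now put

$$h_k(w)=\max_{j\ge k}\big[\langle w,x^j\rangle-\varepsilon(T_j-T_k)\big].$$

Then $h_k-h_{k+1}\ge-\varepsilon s_k$ everywhere, and $h_{k+1}(w)=\langle w,x^{k+1}\rangle$ on $W_{k+1}$. By (9), the vector $u^k=(x^k-x^{k+1})/s_k$ belongs to $W_{k+1}$. Thus the set $\frac23u^k+\frac13W_{k+1}$ lies in $W_{k+1}$, and it fills at least the fraction $12^{-n}=12\varepsilon$ of $B$. On this set,

$$h_k(w)-h_{k+1}(w)\ge s_k\langle w,u^k\rangle\ge s_k/3 .$$

The average of $h_k-h_{k+1}$ over $B$ is therefore at least $3\varepsilon s_k$. Summing, and using the second inequality of (10) with $y=p$, we get

$$3\varepsilon T_N\le\max_j\|x^j-x^N\|\le2\|x^0-p\|+2\lambda T_N .$$

Since $2\lambda\le\varepsilon$, the assertion follows. ∎

## 4 Application to Minimization Problems

We apply these estimates first to the η-proximal point algorithm and then to general descent methods.

**Theorem 4.1.** Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper and lower semicontinuous, with $\arg\min f\neq\emptyset$. Let $\eta$ satisfy (1), and let $\{x^k\}$ be an η-proximal sequence with tolerance $\sigma<t/\tau$. Suppose that one of the following holds:

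(a) $f$ is quasiconvex, that is, its sublevel sets are convex;

(b) $\eta(x,y)=g(x)-g(y)$ for some mapping $g$;

(c) $\sigma+\sqrt{1-t^2/\tau^2}\le12^{-2n-2}$.

Put $d=\operatorname{dist}(x^0,\arg\min f)$. Then there is a constant $C$, depending only on $n$, $t/\tau$ and $\sigma$, such that:

(i) $\sum_{k\ge0}\|x^{k+1}-x^k\|\le Cd$.

(ii) $f(x^N)-\min f\le2\tau C(C+1)d^2\big/\sum_{k<N}\rho_k$ for all $N\ge1$.

(iii) If $\sum_k\rho_k=\infty$, then $\{x^k\}$ converges to a minimizer of $f$.

In case (c), one may take $C=12^{n+1}$.

*Proof.* Let $p$ be a minimizer nearest to $x^0$, and put $s_k=\|x^k-x^{k+1}\|$. By Lemma 2.1(i), the closed sets $S_k=\{f\le f(x^k)\}$ decrease. They all contain $p$.

In case (a), Lemma 2.1(ii) gives (8) with $K_k=S_k$ and $c=\sin\alpha$. So Theorem 3.1 proves (i).

In case (b), let $K_k$ be the closed convex hull of $g(S_k)$. Then $\langle v^k,z-g(x^{k+1})\rangle\le0$ for all $z\in K_{k+1}$. Lemma 2.1(i) and the bound $\|\rho_kv^k\|\le2s_k$ give

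$$\operatorname{dist}(g(x^k),K_{k+1})\ge\tfrac12(t-\sigma\tau)s_k\ge\tfrac12(t/\tau-\sigma)\|g(x^k)-g(x^{k+1})\| .$$

Apply Theorem 3.1 to $\{g(x^k)\}$. Since $t\|x-y\|\le\|g(x)-g(y)\|\le\tau\|x-y\|$, (i) follows.

In case (c), we have $\cos\alpha\le\sigma+\sqrt{1-t^2/\tau^2}$. So (i) follows from Lemma 2.1(ii) and Proposition 3.2.

In all three cases, for $k<N$,

$$\rho_k\big(f(x^N)-f(p)\big)\le\rho_k\big(f(x^{k+1})-f(p)\big)\le\tau\|\rho_kv^k\|\,\|x^{k+1}-p\|\le2\tau s_k(C+1)d .$$

Summation gives (ii). By (i) the sequence converges, and (iii) follows from (ii) and lower semicontinuity. ∎

In the next theorem, $\partial f$ is the ordinary subdifferential. Condition (A) is the primary descent condition of Absil, Mahony and Andrews [1], who treated analytic functions. Condition (B) consists of the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [2], who treated Kurdyka–Łojasiewicz functions.

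**Theorem 4.2.** Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with $\arg\min f\ne\emptyset$. Let $\{x^k\}\subset\operatorname{dom}f$, put $s_k=\|x^k-x^{k+1}\|$, and let $a,b>0$. Suppose that one of the following conditions holds:

(A) for every $k$, $f(x^k)-f(x^{k+1})\ge a\|w^k\|s_k$ for some nonzero $w^k\in\partial f(x^k)$;

(B) for every $k$, $f(x^k)-f(x^{k+1})\ge as_k^2$, and $\|w^{k+1}\|\le bs_k$ for some $w^{k+1}\in\partial f(x^{k+1})$.

Then $\sum_ks_k<\infty$. Under (B), the limit of $\{x^k\}$ is a minimizer.

*Proof.* Put $K_k=\{f\le f(x^k)\}$. Whenever $w^k\in\partial f(x^k)$, the subgradient inequality gives

$$f(x^k)-f(x^{k+1})\le\|w^k\|\operatorname{dist}(x^k,K_{k+1}). \tag{11}$$

Under (A), this is (8) with $c=\min\{a,1\}$, and Theorem 3.1 applies.

Assume (B). If some $s_k$ vanishes, then $x^{k+1}$ is a minimizer and the sequence is constant from there on. Otherwise, call $k\ge1$ *good* if $s_k\ge s_{k-1}/2$. If only finitely many indices are good, then $s_k$ eventually decays geometrically.

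So let $k_1<k_2<\cdots$ enumerate the good indices. Between consecutive good indices, each step is less than half the preceding one. Hence (B) and (11) give

$$\|x^{k_i}-x^{k_{i+1}}\|\le\sum_{k_i\le k<k_{i+1}}s_k\le2s_{k_i}\le\frac{4b}a\operatorname{dist}(x^{k_i},K_{k_{i+1}})\le\frac{4b}a\|x^{k_i}-x^{k_{i+1}}\| .$$

Theorem 3.1 therefore applies to the subsequence $\{x^{k_i}\}$, and the same chain of inequalities shows that $\sum_ks_k<\infty$. Finally, $w^k\to0$ and $\partial f$ has closed graph, so the limit is a minimizer. ∎

**Corollary 4.1.** Let $f=\varphi+\psi$ have a minimizer on $\mathbb R^n$, where $\varphi$ is convex with $L$-Lipschitz gradient and $\psi$ is proper, lower semicontinuous and convex. Each of the following methods, started in $\operatorname{dom}\psi$, has finite length and converges to a minimizer.

(i) The iteration

$$F_k(x^k)-F_k(x^{k+1})-\nabla\varphi(x^k)\in\partial\psi(x^{k+1}),$$

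where the $F_k$ are arbitrary $t$-strongly monotone, $\tau$-Lipschitz mappings and $t>L/2$.

(ii) The cyclic block proximal gradient method with step $1/L$, where $L>0$ and $\psi$ is separable over the blocks.

*Proof.* In (i), the descent lemma for $\varphi$ and the subgradient inequality for $\psi$ give (B) with $a=t-L/2$ and $b=\tau+L$.

In (ii), let $x^k$ be the point reached after $k$ cycles through the $q$ blocks. The same two inequalities, applied to each block update, give the decrease in (B) with $a=L/2$. The optimality conditions of the updates give an element of $\partial f(x^{k+1})$ each of whose blocks has norm at most $2Ls_k$. So (B) holds with $b=2L\sqrt q$. ∎

Part (i) includes variable metric methods with uniform spectral bounds and no relation between successive metrics. With $\varphi=0$, it answers the question in [3, Remark 9.9] for subdifferentials on $\mathbb R^n$ and strongly monotone Lipschitz kernels. Mere decrease of $f$ would not suffice in Theorem 4.2, since exact coordinate minimization and exact line search can fail to converge for smooth convex functions in the plane [5].

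## 5 Divergent η-Proximal Sequences

This section shows that Theorem 4.1 fails if (a), (b) and (c) are all dropped, and that it fails in infinite dimension. The kernels below satisfy

$$\|\eta(y,x)-(y-x)\|\le\lambda\|y-x\|, \tag{12}$$

and hence (1) with $t=1-\lambda$ and $\tau=1+\lambda$.

**Lemma 5.1.** For every $m\ge1$, there is a curve $H(r)=(r,\zeta(r))\in\mathbb R\times\mathbb C^m$, with $\zeta(r)=(A_je^{i\omega_jr})_{j=1}^m$, $A_j>0$ and $\omega_1=1$, such that:

(i) $\|H'(r)\|=5^{m/2}$.

(ii) For some $\delta>0$, $\langle H'(r),H(r')-H(r)\rangle\ge\delta\|H(r')-H(r)\|$ whenever $r'>r$.

*Proof.* Take $A_j^2\omega_j^2=4\cdot5^{j-1}$, which gives (i). With $\Delta=r'-r$, the inner product in (ii) equals $\Delta\,G_m(\Delta)$, where

$$G_0=1,\qquad G_j(\Delta)=G_{j-1}(\Delta)+4\cdot5^{j-1}\,\frac{\sin\omega_j\Delta}{\omega_j\Delta}.$$

Note that $G_j(0)=5^j$. We choose the frequencies so that each $G_j$ has positive infimum on $[0,\infty)$.

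Since $\sin u/u\ge-0.22$, the choice $\omega_1=1$ works. For $j>1$, choose $\Delta_0>0$ such that $G_{j-1}\ge0.9\cdot5^{j-1}$ on $[0,\Delta_0]$. On that interval $G_j\ge0.02\cdot5^{j-1}$, whatever $\omega_j$ is. On $[\Delta_0,\infty)$, the new term tends uniformly to zero as $\omega_j\to\infty$, so a large $\omega_j$ works.

Now (ii) follows because $\|H(r')-H(r)\|\le5^{m/2}\Delta$. ∎

**Theorem 5.1.** Let $m\ge1$, $n\ge2m+1$ and $5^{-m/2}<\lambda<1$. There are a kernel $\eta$ satisfying (12), a Lipschitz function $f:\mathbb R^n\to[0,\infty)$ and a sequence $\{x^k\}$ such that:

(i) $f$ has minimizers, and $\partial_\eta f(x)\ne\emptyset$ for every $x$.

(ii) $\{x^k\}$ is an exact η-proximal sequence with $\rho_k\ge1$. Moreover, $x^{k+1}$ is the unique global minimizer of $f+\|\cdot-x^k\|^2/(2\rho_k)$.

(iii) $\{x^k\}$ is bounded and does not converge.

*Proof. Step 1: nested helices.* Regard $\mathbb R\times\mathbb C^m$ as a subspace of $\mathbb R^n$, and call $\mathbb R\times\{0\}$ the axis. Put $\lambda_0=5^{-m/2}$ and $R=\|\zeta(0)\|$. Choose a rational $\beta\in(0,1)$ such that

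$$\lambda_1:=\lambda_0+\frac\beta{1-\beta}<\lambda .$$

For $l\ge0$ and $0\le r\le\beta^{-l}$, define

$$\Gamma_l(r)=\begin{cases}(\beta^lr,\ \beta^lU_l\zeta(r)),&l\text{ even},\\ (1-\beta^lr,\ \beta^lU_l\zeta(r)),&l\text{ odd}.\end{cases}$$

Here the $U_l$ are diagonal unitary matrices with $U_0=I$ and $U_{l+1}\zeta(0)=U_l\zeta(\beta^{-l})$. Thus $\Gamma_l$ is similar to an arc of $H$ and stays at distance $\beta^lR$ from the axis. The passage from the end of $\Gamma_l$ to the start of $\Gamma_{l+1}$ is a radial step towards the axis.

Let $T$ be the unit tangent at a point $x\in\Gamma_l$, and let $y$ lie within $\beta^{l+1}R$ of the axis. The first component of $T$ is $\pm\lambda_0$, and its $\mathbb C^m$-component is orthogonal to that of $x$. Since $\|y-x\|\ge(1-\beta)\beta^lR$, we get

$$|\langle T,y-x\rangle|\le\lambda_0\|y-x\|+\beta^{l+1}R\le\lambda_1\|y-x\| . \tag{13}$$

*Step 2: the sequence.* Sample each $\Gamma_l$ at finitely many rational parameters, including both endpoints. List all the points in order as $x^0,x^1,\dots$. This sequence is bounded and has $(0,0)$ and $(1,0)$ as cluster points, so (iii) holds.

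For $k\ge1$, put $d_k=\|x^{k-1}-x^k\|$, $u^k=(x^{k-1}-x^k)/d_k$, and

$$\psi_k(y)=\langle u^k,y-x^k\rangle-\lambda\big(\|y-x^k\|-d_k\big)_+ .$$

Let $E_k$ be the closure of $\{x^j:j>k\}$. We claim that, if each $\Gamma_l$ is sampled finely enough, then

$$\psi_k<0\quad\text{on }E_k\qquad(k\ge1). \tag{14}$$

Suppose first that $x^{k-1},x^k\in\Gamma_l$. As the mesh on $\Gamma_l$ tends to zero, $d_k$ tends to zero and $u^k$ approaches the negative unit tangent at $x^k$, uniformly along $\Gamma_l$. For later points of $\Gamma_l$, (14) then follows from Lemma 5.1(ii). For all points within $\beta^{l+1}R$ of the axis, it follows from (13), because $\lambda_1<\lambda$ and these points are at distance at least $(1-\beta)\beta^lR$ from $x^k$. The mesh required on $\Gamma_l$ does not depend on the other meshes.

Suppose next that $x^k$ is the initial point of some $\Gamma_l$. Then $u^k$ is the outward radial direction at $x^k$. No $y\in E_k$ is farther from the axis than $x^k$. None has the same $\mathbb C^m$-component as $x^k$, since $e^{ir}\ne1$ for rational $r\ne0$. Hence $\langle u^k,y-x^k\rangle<0$, and (14) is proved.

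*Step 3: the function and the kernel.* By compactness, $b_k:=-\max_{E_k}\psi_k>0$. Choose numbers $0<\mu_k\le\min\{d_k,1/k\}$ successively, so small that

$$\mu_k\big(\psi_k(x^j)+b_k\big)<\mu_jb_j\qquad(1\le j<k).$$

Define

$$f(y)=\max\Big\{0,\ \sup_{k\ge1}\mu_k\big(\psi_k(y)+b_k\big)\Big\}.$$

Each $\psi_k$ is $2$-Lipschitz and vanishes at $x^k$, and the $b_k$ are bounded. So $f$ is $2$-Lipschitz. For fixed $y$, the terms of the supremum tend to zero, so the supremum is attained wherever $f>0$.

The $k$th term is nonpositive on $E_k$. Hence $f$ vanishes at every cluster point of $\{x^k\}$. Together with the choice of the $\mu_k$, this also shows that $f(x^k)=\mu_kb_k$, attained by the $k$th term.

If $f(x)=0$, put $\eta(y,x)=y-x$. Then $0\in\partial_\eta f(x)$. If $f(x)>0$, choose an index $k=k(x)$ attaining the supremum, with $k(x^j)=j$ for $j\ge1$, and put

$$\eta(y,x)=y-x-\lambda\|y-x\|u^k .$$

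Then (12) holds, and

$$f(y)-f(x)\ge\mu_k\big(\psi_k(y)-\psi_k(x)\big)\ge\langle\mu_ku^k,\eta(y,x)\rangle .$$

Thus $\mu_ku^k\in\partial_\eta f(x)$. This proves (i), and it proves (2) with $\rho_{k-1}=d_k/\mu_k\ge1$.

Finally, let $\Phi=f+\|\cdot-x^{k-1}\|^2/(2\rho_{k-1})$, and let $r=\|y-x^k\|>0$. Since $f(y)-f(x^k)\ge\mu_k\psi_k(y)$,

$$\Phi(y)-\Phi(x^k)\ge\mu_k\Big(\frac{r^2}{2d_k}-\lambda(r-d_k)_+\Big)>0 .$$

This completes the proof of (ii). ∎

**Corollary 5.1.** Let $\kappa_n$ be the supremum of the numbers $\kappa\ge1$ with the following property: for every kernel on $\mathbb R^n$ with $\tau/t\le\kappa$, and every proper lower semicontinuous $f$ that has a minimizer, every exact η-proximal sequence with $\inf_k\rho_k>0$ converges. Then, for $n\ge3$,

$$12^{-4n-5}\le\kappa_n-1\le4\cdot5^{-(n-2)/4}.$$

*Proof.* The lower bound follows from Theorem 4.1(c), since $1-\kappa^{-2}\le2(\kappa-1)$. For the upper bound, take $m=\lfloor(n-1)/2\rfloor$ in Theorem 5.1 and let $\lambda$ decrease to $\lambda_0=5^{-m/2}$. This gives $\kappa_n\le(1+\lambda_0)/(1-\lambda_0)\le1+4\lambda_0$. ∎

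The best constant in the exponent is not determined here. Like Theorem 4.1, the corollary concerns all sequences satisfying the proximal inclusion. We do not assert that $\partial_\eta f$ in Theorem 5.1 is η-maximal monotone. The last example does have this property.

**Theorem 5.2.** Let $X=\mathbb R\times\ell^2$ and $0<\lambda<1$. There are a continuous convex quadratic function $f$ that has minimizers, and a kernel satisfying (12) and $\eta(x,y)=-\eta(y,x)$, such that:

(i) $\partial_\eta f$ is η-maximal monotone.

(ii) Some exact η-proximal sequence with $\rho_k=1$ satisfies $\|x^k\|\to\infty$.

*Proof.* Let $Q=\operatorname{diag}(2^{-i})_{i\ge1}$, and put

$$f(r,z)=\tfrac12\langle Qz,z\rangle,\qquad M(r,z)=(\lambda\|Qz\|,Qz).$$

Let $\nu(z)=Qz/\|Qz\|$ for $z\neq0$, and $\nu(0)=0$. For $x=(r,z)$ and $y=(r',z')$, define

$$\eta(y,x)=y-x-\lambda(r'-r)(0,\nu),\qquad \nu=\begin{cases}\nu(z),&r\le r',\\ \nu(z'),&r>r'.\end{cases}$$

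This kernel is skew and satisfies (12). Moreover,

$$\langle M(x),\eta(y,x)\rangle=\langle Qz,z'-z\rangle+\lambda(r'-r)\big(\|Qz\|-\langle Qz,\nu\rangle\big).$$

The last term vanishes if $r\le r'$ and is nonpositive otherwise. Hence $M(x)\in\partial_\eta f(x)$. Since $\eta$ is skew, adding two subgradient inequalities shows that $\partial_\eta f$ is η-monotone. Since $I+\rho Q$ is invertible, $I+\rho M$ is onto. This proves (i).

The sequence $x^k=(r_k,z^k)$ defined by

$$z^{k+1}=(I+Q)^{-1}z^k,\qquad r_{k+1}=r_k-\lambda\|z^k-z^{k+1}\|$$

satisfies (2) with $\rho_k=1$. Take $z^0=(1/i)_{i\ge1}$. For $2^{i-1}\le k<2^i$, the $i$th coordinate gives

$$\|z^k-z^{k+1}\|\ge\frac{2^{-i}(1+2^{-i})^{-k-1}}{i}\ge\frac{2^{-i}}{e\,i}.$$

Therefore $\sum_k\|z^k-z^{k+1}\|\ge\sum_i1/(2ei)=\infty$, and $r_k\to-\infty$. ∎

This example does not contradict [14, Theorem 3.2], which also assumes weak continuity of $\eta$ in its second argument and the resolvent inequality recalled in Section 1.
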